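\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{Granger Influenciability as Network Flow:\\ A $K^{3/2}$ Sample Size Law for Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithms, how much data is needed to establish that one node of a $K$-variate autoregressive network reaches another. Reachability is measured by the maximum flow $\Phi$ through the squared link strengths. A semidefinite program gives simultaneous confidence intervals for all flows. These detect every pathway once the sample size is of order $K^{3/2}/\Phi$, with no assumption on sparsity, path length or the strength of individual links. No test, even for a single prescribed pair of nodes, can gain more than a factor $(\log K)^{3/2}$. By contrast, every procedure that establishes a pathway by identifying its links needs order $K^2/(\Phi\log K)$ observations, and directed transfer function (DTF) admits no guarantee in terms of $\Phi$. Granger influenciability can therefore be certified long before the Granger connectivity that carries it.
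\end{abstract}

\section{Introduction}

\textit{Directed transfer function} (DTF) \cite{KB} and \textit{partial directed coherence} (PDC) \cite{BS} are the standard frequency domain summaries of an autoregressive network. Baccal\'a, Takahashi and Sameshima \cite{BTS} derived the asymptotic law of DTF in order to give statistical footing to two notions. \textit{Granger connectivity} is adjacency in the network graph and is read from PDC. \textit{Granger influenciability} is reachability in that graph and is to be read from DTF.

DTF asymptotics settle only part of the second problem. A nonzero DTF implies a path. But DTF multiplies gains along each path and adds paths with their signs, so it can be tiny, or zero, when reachability is beyond doubt. The attenuation already shows in the five-node loop of \cite[Ex.~3]{BTS}. The obvious alternative is to test each link and look for a path among the significant ones. This fails when influence is spread over many links, each too weak to be seen.

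In this paper we ask what the best possible inference about reachability can achieve. The absence of a path is a union of $2^{K-2}$ linear hypotheses, one for each cut, and the squared distance from this union is a maximum flow. We show that the sample size needed to detect a given flow grows like $K^{3/2}$, up to logarithms, and that this rate is attained in polynomial time.

Sec.~\ref{sec:back} introduces the model and the flow. Sec.~\ref{sec:over} summarizes the results, Sec.~\ref{sec:ill} illustrates them, and Sec.~\ref{sec:disc} relates them to earlier work. Formal statements and proofs are in the Appendix.

\section{Background}\label{sec:back}

We observe, for $t=1-p,\dots,n$, a stable stationary $K$-variate autoregression
\begin{equation}
\mathbf x(t)=\sum_{l=1}^p A(l)\mathbf x(t-l)+\mathbf w(t),
\end{equation}
with independent $\mathcal N(0,\Sigma)$ innovations. Put $A=[A(1),\dots,A(p)]$ and
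\[
\bar A(\lambda)=I-\sum_{l=1}^pA(l)e^{-\mathbf j2\pi\lambda l},\qquad H(\lambda)=\bar A(\lambda)^{-1},
\]
where $\mathbf j=\sqrt{-1}$. PDC and DTF from $j$ to $i$ are normalized forms of $\bar A_{ij}$ and $H_{ij}$.

Fix $p$, a level $\alpha\in(0,1)$ and a number $\kappa\ge2$. Let $\cP_K$ be the class of models for which $\bar A(\lambda)$, $H(\lambda)$, $\Sigma$ and $\Sigma^{-1}$ have operator norm at most $\kappa$ for all $\lambda$. Dense networks, feedback loops and correlated innovations are allowed. Positive constants $c,C,C_0,C_1$ depend only on $p$, $\kappa$ and $\alpha$.

Choose a probability measure $\nu$ on the frequencies. The link $b\to a$, $a\ne b$, is given the capacity
\begin{equation}
W_{ab}=\int|\bar A_{ab}(\lambda)|^2\,d\nu=A_{ab}^TQA_{ab},\qquad Q_{ll'}=\int\cos 2\pi\lambda(l-l')\,d\nu,
\end{equation}
where $A_{ab}\in\mathbb R^p$ collects its lag coefficients. For a set $S$ of nodes let $W(S)=\sum_{b\in S,\,a\notin S}W_{ab}$. The \textit{flow} between disjoint nonempty regions $J$ and $I$ is
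\begin{equation}
\Phi(J\to I)=\min\{W(S):\ J\subset S,\ S\cap I=\emptyset\}.
\end{equation}
By the max-flow min-cut theorem \cite{FF}, this is the most that can be routed from $J$ to $I$ within the capacities.

When $\nu$ is uniform, $\Phi(j\to i)>0$ exactly when $i$ is reachable from $j$. Moreover, $\Phi(j\to i)$ is then the squared Frobenius distance from $A$ to the coefficient arrays having no such path. This is the natural scale for testing: between models in $\cP_K$ with a common $\Sigma$, the Kullback--Leibler rate is within constant factors of the squared Frobenius distance. When $\nu$ is a point mass, positive flow means that there is a path all of whose links have nonzero PDC at that frequency.

The statement that every node reaches every other, which recurs in the examples of \cite{BTS}, is measured by the smallest mean capacity across a cut:
\begin{equation}
\Psi=\min_{0<|S|<K}\frac{W(S)}{|S|\,(K-|S|)}.
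\end{equation}

\begin{remark}
Flow dominates DTF, in the sense that $\int|H_{ij}|^2d\nu\le4\kappa^4\,\Phi(j\to i)$. Indeed, let $D(\lambda)$ be the block of $\bar A(\lambda)$ that crosses a minimum cut. If $\|D\|\le1/(2\kappa)$, deleting $D$ makes $H_{ij}$ zero and changes $H$ by at most $2\kappa^2\|D\|$. Otherwise $|H_{ij}|\le\kappa\le2\kappa^2\|D\|$.
\end{remark}

\section{Result Overview}\label{sec:over}

Squared least squares coefficients overestimate the capacity of a balanced cut by about $K^2/n$. To remove this bias, let $\hat A'$ and $\hat A''$ be the least squares estimates from the first and last thirds of the record, and set
\[
Y_{ab}=(\hat A'_{ab})^TQ\,\hat A''_{ab}\quad(a\ne b).
\]
These estimated capacities can be negative, and minimum cut with signed capacities is NP-hard. We therefore minimize over a larger set.

A \textit{relaxed cut} is a matrix $z_{ab}=u_b-M_{ab}$, where the vector $u$ and the symmetric matrix $M$ satisfy
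\begin{equation}\label{eq:relax}
\begin{bmatrix}1&u^T\\u&M\end{bmatrix}\succeq0,\qquad M_{aa}=u_a,\qquad z_{ab}\ge0,\qquad z_{ac}\le z_{ab}+z_{bc}.
\end{equation}
Let $\cC$ be the set of relaxed cuts, and $\cC(J,I)$ the subset with $u=1$ on $J$ and $u=0$ on $I$. An ordinary cut $S$ corresponds to $u=\mathbf 1_S$ and $M=uu^T$. Write $\ip zY=\sum_{a\ne b}z_{ab}Y_{ab}$ and $|z|=\sum z_{ab}$. The estimator is
\begin{equation}\label{eq:est}
\hat\Phi(J\to I)=\max\Big\{0,\ \min_{z\in\cC(J,I)}\ip zY\Big\}.
\end{equation}
It is computed by a semidefinite program of polynomial size.

\subsection{Confidence Intervals}

For $n\ge CK^{3/2}$ and every model in $\cP_K$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:ci}
\Big|\sqrt{\hat\Phi(J\to I)}-\sqrt{\Phi(J\to I)}\Big|\le C_0\frac{K^{3/4}}{\sqrt n}\qquad\text{for all }J,I
\end{equation}
(Proposition~\ref{p:ci}). The same interval serves at zero flow and away from it. The regions may be chosen after looking at the data.

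\subsection{Null Hypothesis Tests}

Declare $I$ reachable from $J$ when $\hat\Phi(J\to I)>C_0^2K^{3/2}/n$. With probability at least $1-\alpha$, no false declaration is made and every pair with
\begin{equation}\label{eq:power}
\Phi(J\to I)>4C_0^2\,K^{3/2}/n
\end{equation}
is found.

A second test declares that every node reaches every other when, for all $j\ne i$,
\begin{equation}\label{eq:global}
\min_{z\in\cC(j,i)}\big\{\ip zY-\beta|z|\big\}>0,\qquad \beta=\frac{C_1}{n}\sqrt{\frac{\log K}{K}}.
\end{equation}
It has level $\alpha$, and power at least $1-\alpha$ once $\Psi\ge C(\log K)^{3/2}/(n\sqrt K)$ (Proposition~\ref{p:global}).

\subsection{Optimality}

The following lower bounds place no limit on computation (Propositions~\ref{p:pair} and~\ref{p:other}).
\begin{enumerate}
\item For a single prescribed pair $j,i$, no test has asymptotic power above its level against all networks with flow at least $(K/\log K)^{3/2}/(300n)$. One pair of nodes is thus almost as hard as all pairs of regions together.
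\item The width in \eqref{eq:ci} is optimal up to a constant factor.
\item No test reliably detects $\Psi=c/(n\sqrt K)$.
\item A procedure that reports individual links with familywise error control can miss a pathway of flow $c\min\{1,K^2/(n\log K)\}$.
\end{enumerate}
Table~\ref{tab} compares the resulting sample sizes.

\begin{table}[h]
\centering
\caption{Order of the worst case sample size for establishing a pathway whose flow is a small fixed constant.}\label{tab}
\begin{tabular}{ll}
\hline
method & sample size\\
\hline
DTF & unbounded (Ex.~\ref{ex:chain})\\
any link by link procedure & at least $K^2/\log K$\\
flow estimator \eqref{eq:est} & at most $K^{3/2}$\\
any test & at least $(K/\log K)^{3/2}$\\
\hline
\end{tabular}
\end{table}

\section{Illustrations}\label{sec:ill}

The examples are computed exactly. All links have lag one, and $\Sigma=I$.

\begin{example}\label{ex:chain}
In the chain $1\to2\to\dots\to K$ with weights $1/2$, the flow from $1$ to $K$ is $1/4$, whereas $|H_{K1}(\lambda)|^2=4^{-(K-1)}$. This stays below the null threshold of \cite{BTS}, which is of order $1/n$, until $n$ is of order $4^K$. For two parallel paths $j\to a\to i$ and $j\to b\to i$ with opposite weight products, DTF from $j$ to $i$ vanishes identically although the flow is positive.
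\end{example}

\begin{example}\label{ex:diffuse}
Let $U$ and $V$ be populations of $r\approx K/2$ nodes. Node $j$ drives each node of $U$, and each node of $V$ drives $i$, with weight $1/(4\sqrt r)$. All links from $U$ to $V$ have weight $\pm1/(4r)$. Then $\Phi(j\to i)=1/16$, and \eqref{eq:power} holds for $n$ of order $K^{3/2}$. At that sample size, each coefficient from $U$ to $V$ is only about $K^{-1/4}$ standard errors from zero.
\end{example}

\begin{example}
Let every link have weight $\pm1/(4K)$. Then $\Psi=1/(16K^2)$, and \eqref{eq:global} certifies that all nodes reach one another for $n$ of order $(K\log K)^{3/2}$. Every off-diagonal entry of $\bar A(\lambda)$ and $H(\lambda)$ is $O(1/K)$, so each PDC and each DTF remains below its standard error until $n$ is of order $K^2$.
\end{example}

\section{Discussion}\label{sec:disc}

Earlier inference on indirect influence follows two lines. The first tests whether a transfer function or a multi-horizon prediction coefficient vanishes \cite{Eichler,BTS,LB,DW}; the singularities of such restrictions are studied in \cite{DRZ}. These methods measure net effects, which Ex.~\ref{ex:chain} shows to be different from reachability. The second line works with individual links. It includes link discovery in large autoregressions \cite{UY}, pathway tests in acyclic models \cite{LSP,SL}, and minimax tests of connectivity in sparse undirected graphical models \cite{NLL}, which is the work closest to ours. Its power guarantees require links that are individually detectable. We know of no earlier minimax rate for reachability without that requirement.

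Several ingredients of the proofs are borrowed. Relaxations like \eqref{eq:relax} are used for directed cut problems in \cite{ACMM}. Grothendieck's inequality has been used to control noise in semidefinite programs for community detection \cite{GV}, and to release all cut values of a graph privately with error of order $K^{3/2}$ \cite{GRU}. Those arguments treat the noise as additive. Here the noise grows with the capacity, and most of the work in the upper bound goes into absorbing it in the signal. The lower bound for one pair applies the information-percolation method of \cite{PW,AB} to a layered network.

For the link centered framework of \cite{BTS}, the conclusion is that influenciability is a separate inferential target. It is determined by connectivity, yet in the worst case it can be established from a record shorter by a factor of about $\sqrt K$. For a single thin path of strong links, testing link by link remains better, and the two procedures can be run together at level $\alpha/2$ each.

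The factor $(\log K)^{3/2}$ between the upper and lower testing bounds remains open. The thresholds depend on $\kappa$ through constants that we have not optimized, so practical calibration needs further work. We also assume Gaussian innovations, a known order and no hidden nodes.

\section*{\centering Appendix}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Propositions}

For $K\times Kp$ arrays $D,D'$, let $D\circ D'$ be the $K\times K$ matrix with entries $D_{ab}^TQD'_{ab}$ off the diagonal and zeros on it. Thus $W=A\circ A$ and $Y=\hat A'\circ\hat A''$. We have $0\preceq Q\preceq pI$ and
\begin{equation}\label{eq:rows}
\sum_b|D_{ab}|^2\le\|D\|^2,\qquad\sum_a|D_{ab}|^2\le p\|D\|^2,
\end{equation}
where $\|\cdot\|$ is the operator norm. Define two seminorms on $K\times K$ matrices by
\[
[N]_k=\sup_{z\in\cC,\,z\neq0}\frac{|\ip zN|}{\psi_k(z)},\qquad \psi_1(z)=K^{3/2},\qquad\psi_2(z)=|z|\sqrt{\frac{\log K}{K}}.
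\]

\subsection{Main Tools}

We use three published results.

\begin{theorem}[Grothendieck; see \cite{AN}]\label{t:G}
If $x_a,y_b$ are Euclidean vectors of length at most one, then
\[
\Big|\sum N_{ab}\,x_a^Ty_b\Big|\le2\max_{s,s'\in\{\pm1\}^K}\sum N_{ab}s_as'_b .
\]
\end{theorem}

\begin{theorem}[Leighton and Rao \cite{LR}]\label{t:LR}
In a directed graph on $K$ nodes with capacities $W$, one can simultaneously route $c\Psi/\log K$ units between every ordered pair of nodes. Here $c$ is absolute.
\end{theorem}

\begin{theorem}[{\cite[Thm.~4.1.1]{Tropp}}]\label{t:T}
Let $N_{ab}=B_{ab}\xi_{ab}$, where the $\xi_{ab}$ are independent random signs or independent standard normals. If the rows and columns of the fixed matrix $B$ have length at most $L$, then $\E\|N\|\le L\sqrt{2\log(2K)}$.
\end{theorem}

We also need a standard device for completing a martingale.

\begin{lemma}\label{l:pad}
Let $E$ be a finite sum of vector increments, the $t$-th being $\mathcal N(0,V_t)$ given the past, and let $V$ be nonrandom. If $\sum V_t=V$, then $E\sim\mathcal N(0,V)$. If $\sum V_t\preceq V$, then $\E f(E)\le\E f(G)$ for $G\sim\mathcal N(0,V)$ and every convex $f\ge0$.
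\end{lemma}
\begin{proof}
With $E_t$ the partial sums, $\exp(\mathbf j\,v^TE_t+\frac12\sum_{s\le t}v^TV_sv)$ is a bounded martingale for each $v$. This gives the first claim. For the second, add a last increment with conditional covariance $V-\sum V_t$ and apply Jensen's inequality.
\end{proof}

\subsection{Relaxed Cut Behaviour}

\begin{proposition}\label{p:cuts}
\begin{enumerate}
\item[(a)] $\min_{z\in\cC(J,I)}\ip zW=\Phi(J\to I)$. Also $\ip zW\ge c\Psi|z|/\log K$ for all $z\in\cC$.
\item[(b)] If the absolute values in each row and each column of $N$ sum to at most $L$, then $[N]_k\le CL/\sqrt K$ for $k=1,2$.
\item[(c)] For $N$ as in Theorem~\ref{t:T}, $\E[N]_k\le CL/\sqrt K$ for $k=1,2$. For $k=1$, the same bound holds for the expected maximum over any $3^K$ such matrices $B$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:relax} there are vectors $v_0,\dots,v_K$ with $|v_0|=1$, $v_0^Tv_a=|v_a|^2=u_a\in[0,1]$ and $v_a^Tv_b=M_{ab}$. Hence
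\begin{equation}\label{eq:z}
z_{ab}=(v_0-v_a)^Tv_b=\tfrac12|v_a-v_b|^2+\tfrac12(u_b-u_a).
\end{equation}
Since $z_{ab}-z_{ba}=u_b-u_a$ and $z\ge0$, we also have $z_{ab}\ge(u_b-u_a)_+$.

(a) For $z\in\cC(J,I)$,
\[
\ip zW\ge\sum W_{ab}(u_b-u_a)_+=\int_0^1W(\{a:u_a>s\})\,ds\ge\Phi(J\to I),
\]
and a minimum cut gives equality. For the second claim, regard $z_{ab}$ as the length of the link $b\to a$. By the triangle inequalities, every path from $b$ to $a$ has length at least $z_{ab}$. Summing lengths over the routing of Theorem~\ref{t:LR} gives the claim.

For (b) and (c) we use two bounds. Since $|v_0-v_a|^2=1-u_a\le1$, Theorem~\ref{t:G} gives
\begin{equation}\label{eq:b1}
|\ip zN|\le2\max_{s,s'}\sum N_{ab}s_as'_b .
\end{equation}
Next let $y_a=v_a-\bar v$, where a bar denotes the mean over $a=1,\dots,K$. By \eqref{eq:z}, $\sum|y_a|^2=|z|/K$. Also
\[
\sum_a|u_a-\bar u|\le K^{-1}\sum_{a,b}|u_a-u_b|\le2|z|/K .
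\]
Write
\[
z_{ab}=\tfrac12(|y_a|^2-u_a+\bar u)+\tfrac12(|y_b|^2+u_b-\bar u)-y_a^Ty_b ,
\]
and let $\rho(N)$ be the largest modulus of a row sum or column sum of $N$. Then
\begin{equation}\label{eq:b2}
|\ip zN|\le\big(3\rho(N)+\|N\|\big)\,|z|/K .
\end{equation}

(b) The maximum in \eqref{eq:b1} is at most $KL$. Moreover $\rho(N)\le L$, and $\|N\|\le L$ by Schur's test.

(c) Each sum in \eqref{eq:b1} is subgaussian with variance proxy $KL^2$. There are at most $4^K3^K$ such sums, so their expected maximum is at most $CKL$. Each row or column sum has variance proxy $L^2$, so $\E\rho(N)\le CL\sqrt{\log K}$. Theorem~\ref{t:T} and \eqref{eq:b2} finish the proof.
\end{proof}

\subsection{Estimated Capacity Behaviour}

\begin{proposition}\label{p:noise}
Let the model lie in $\cP_K$ and let $n\ge CK^{3/2}$. Let $\mathcal E_1\subset(0,1]$ be a nonrandom set of at most $3^K$ numbers, and let $\mathcal E_2=\{1/2\}$. With probability at least $1-\alpha$,
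\begin{equation}\label{eq:key}
|\ip z{Y-W}|\le\varepsilon\ip zW+\frac{C\psi_k(z)}{\varepsilon n}
\end{equation}
for all $z\in\cC$, $k=1,2$ and $\varepsilon\in\mathcal E_k$.
\end{proposition}
\begin{proof}
Below, ``with high probability'' means outside an event of probability $\alpha/20$, which is achieved by enlarging $C$. Let $m=\lfloor n/3\rfloor$. The two fits use $t=1,\dots,m$ and $t=2m+1,\dots,3m$. Let $X_t$ stack $\mathbf x(t-1),\dots,\mathbf x(t-p)$, and let $\Gamma$ be its covariance. The eigenvalues of the spectral density $H\Sigma H^*$ lie in $[\kappa^{-3},\kappa^3]$, and hence so do those of $\Gamma$.

\textit{Step 1: the two fits may be treated as independent.}
Given $X_t$, the next $p$ innovations are an affine function of $X_{t+p}$. The linear part is a block Toeplitz section of $\bar A$, so it has norm at most $\kappa$. Therefore
\[
\mathrm{Cov}(X_{t+p}\mid X_t)\succeq\kappa^{-3}I\succeq\kappa^{-6}\Gamma .
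\]
By the Markov property, the squared canonical correlations between $X_{m+1}$ and $X_{2m+1}$ are at most $(1-\kappa^{-6})^{\lfloor m/p\rfloor}$. The mutual information between the two blocks is thus at most $CKe^{-cm}$. By Pinsker's inequality we may replace their joint law by the product law, at a cost of $\alpha/20$.

\textit{Step 2: linearization.}
In either block let $\hat\Gamma=m^{-1}\sum X_tX_t^T$. For a unit vector $v$, the sequence $v^TX_t$ has spectral density at most $p\kappa^3$. Bernstein's inequality for Gaussian quadratic forms and a net of $9^{Kp}$ unit vectors give, as in \cite{BM},
\[
\|\hat\Gamma-\Gamma\|\le C\sqrt{K/n}
\]
with high probability. On this event $\Gamma/2\preceq\hat\Gamma\preceq2\Gamma$. With sums taken within the block, define
\[
E=\frac1m\sum_t\mathbf w(t)X_t^T\Gamma^{-1}\,\mathbf 1\Big\{\sum_{s\le t}X_sX_s^T\preceq2m\Gamma\Big\},\qquad R=\hat A-A-E .
\]
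The indicator is predictable, and the conditional covariances of the increments of $E$ sum to at most $\sigma^2I$, where $\sigma^2=2\kappa^4/m$. By Lemma~\ref{l:pad},
\begin{equation}\label{eq:cx}
\E f(E)\le\E f(G)\quad\text{for all convex }f\ge0,
\end{equation}
where $G$ has independent $\mathcal N(0,\sigma^2)$ entries. In particular $\E\|E\|\le C\sqrt{K/n}$. On the event above every indicator equals one, so $R=E(\Gamma-\hat\Gamma)\hat\Gamma^{-1}$. Hence, with high probability,
\begin{equation}\label{eq:ER}
\|E\|\le C\sqrt{K/n},\qquad\|R\|\le CK/n .
\end{equation}
Marking the two blocks by primes, we have
\begin{align}
Y-W={}&A\circ E'+A\circ E''+A\circ R'+A\circ R''\notag\\
&+(E'+R')\circ E''+R''\circ E'+R'\circ R''.\label{eq:split}
\end{align}

\textit{Step 3: the remainder terms.}
By \eqref{eq:rows}, \eqref{eq:ER} and the Cauchy--Schwarz inequality, the matrices $R'\circ R''$, $R'\circ R'$ and $R''\circ R''$ satisfy Proposition~\ref{p:cuts}(b) with
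\[
L=CK^2/n^2\le C\sqrt K/n .
\]
This is where $n\ge K^{3/2}$ is used. Their seminorms are therefore at most $C/n$. Entrywise, $|A\circ R|\le\frac\varepsilon4W+\frac1\varepsilon R\circ R$. Since $z\ge0$, it follows that
\[
|\ip z{A\circ R}|\le\frac\varepsilon4\ip zW+\frac{C\psi_k(z)}{\varepsilon n}.
\]

\textit{Step 4: products across the blocks.}
For a fixed array $D$, the function $E\mapsto[D\circ E]_k$ is convex, and $D\circ G$ has independent centered normal entries. By \eqref{eq:cx}, \eqref{eq:rows} and Proposition~\ref{p:cuts}(c),
\[
\E[D\circ E]_k\le C\sigma\|D\|/\sqrt K .
\]
Apply this conditionally on the other block, with $D=E'+R'$ and with $D=R''$. By \eqref{eq:ER} and Markov's inequality, the two corresponding terms of \eqref{eq:split} have seminorms at most $C/n$ with high probability.

\textit{Step 5: signal times noise.}
The term $A\circ E$ is large on strong links, so we trim it. First replace $E$ by $G$ and write $(A\circ G)_{ab}=\sqrt{W_{ab}}\,\xi_{ab}$. The $\xi_{ab}$ are independent centered normals of variance at most $p\sigma^2$, taken to be zero when $W_{ab}=0$. Put
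\[
N^\varepsilon_{ab}=\mathrm{sgn}(\xi_{ab})\min\big\{\varepsilon\sqrt{W_{ab}}\,|\xi_{ab}|,\ \xi_{ab}^2\big\}.
\]
The inequality $xy-y^2\le x^2/4$ gives, entrywise,
\begin{equation}\label{eq:trim}
|\varepsilon\,A\circ G-N^\varepsilon|\le\varepsilon^2W/4 .
\end{equation}
Now consider the convex function
\[
f_k(D)=\max_{\varepsilon\in\mathcal E_k}\ \sup_{z\in\cC,\,z\ne0}\frac{\big(\varepsilon|\ip z{A\circ D}|-\varepsilon^2\ip zW/4\big)_+}{\psi_k(z)} .
\]
Because $z\ge0$, \eqref{eq:trim} shows that $f_k(G)\le\max_{\varepsilon\in\mathcal E_k}[N^\varepsilon]_k$.

Given the moduli $|\xi_{ab}|$, the signs are independent and uniform. So Proposition~\ref{p:cuts}(c) applies conditionally, with $L^2$ equal to the largest row or column sum of $(\xi_{ab}^4)$. Each of these $2K$ sums has mean at most $CK\sigma^4$ and variance at most $CK\sigma^8$. Bounding the largest deviation by the root of the sum of squared deviations gives $\E L^2\le CK\sigma^4$. By \eqref{eq:cx}, $\E f_k(E)\le C\sigma^2$. Thus, with high probability,
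\[
|\ip z{A\circ E}|\le\frac\varepsilon4\ip zW+\frac{C\psi_k(z)}{\varepsilon n}
\]
for all $z\in\cC$ and $\varepsilon\in\mathcal E_k$. Inserting Steps 3--5 into \eqref{eq:split} proves \eqref{eq:key}.
\end{proof}

\subsection{Confidence Interval Theorem}

\begin{proposition}\label{p:ci}
There are $C$ and $C_0$ such that, for every $K\ge2$, every $n\ge CK^{3/2}$, every $\nu$ and every model in $\cP_K$, the bounds \eqref{eq:ci} hold simultaneously with probability at least $1-\alpha$.
\end{proposition}
\begin{proof}
Let $\tau=CK^{3/2}/n$, with $C$ as in \eqref{eq:key}. There are at most $3^K$ pairs $(J,I)$. For each take $\varepsilon=\min\{1,\sqrt{\tau/\Phi}\}$, which is nonrandom. Propositions~\ref{p:noise} and~\ref{p:cuts}(a) give
\[
(1-\varepsilon)\Phi-\tau/\varepsilon\le\hat\Phi\le(1+\varepsilon)\Phi+\tau/\varepsilon .
\]
If $\Phi\ge\tau$, then $|\hat\Phi-\Phi|\le2\sqrt{\tau\Phi}$. If $\Phi<\tau$, then $0\le\hat\Phi\le3\tau$. In both cases $|\hat\Phi^{1/2}-\Phi^{1/2}|\le2\sqrt\tau$.
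\end{proof}

\subsection{Null Hypothesis Tests}

The guarantee \eqref{eq:power} follows at once from Proposition~\ref{p:ci}.

\begin{proposition}\label{p:global}
For a suitable $C_1$ and $n\ge CK^{3/2}$, the test \eqref{eq:global} has level $\alpha$ for the hypothesis $\Psi=0$ in $\cP_K$. Its power is at least $1-\alpha$ whenever $\Psi\ge C(\log K)^{3/2}/(n\sqrt K)$.
\end{proposition}
\begin{proof}
Choose $C_1$ so that \eqref{eq:key} with $k=2$ reads $|\ip z{Y-W}|\le\frac12\ip zW+\beta|z|$. If $\Psi=0$, a cut of zero capacity has $\ip zY\le\beta|z|$, so the test does not reject. In general, Proposition~\ref{p:cuts}(a) gives
\[
\ip zY-\beta|z|\ge\Big(\frac{c\Psi}{2\log K}-2\beta\Big)|z| .
\]
On $\cC(j,i)$ we have $|z|\ge z_{ij}\ge1$, so the right side is positive under the stated condition.
\end{proof}

\subsection{Lower Bounds}

Let $\mathcal Q_K\subset\cP_K$ consist of the models with $\Sigma=I$, links at lag one only, and $\|A(1)\|\le1/4$. We now write $A$ for $A(1)$. In this class $W_{ab}=A_{ab}^2$ for every $\nu$. All limits are taken as $K\to\infty$.

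\begin{lemma}\label{l:seq}
Suppose $n/K\to\infty$. Let $T=\sqrt{8n}\,A+G$, where $G$ has independent standard normal entries. There is a randomization, not depending on $A$, that turns $T$ into a record whose law is within $o(1)$ of the true law in total variation, uniformly over $\mathcal Q_K$.
\end{lemma}
\begin{proof}
Start the recursion from $\mathbf x(-n)=0$. The covariance of $\mathbf x(1-p)$ then differs from the stationary one by $O(16^{-n})$ in norm, and both are at least $I$. So the law of the observed record changes by $o(1)$.

The $K\times2n$ matrix of regressors has norm at most $\sum_h\|A\|^h\le4/3$ times that of the innovation matrix. The latter is at most $2\sqrt n$ with probability $1-o(1)$. Hence the Gram matrix of the regressors stays below $8nI$ with probability $1-o(1)$.

Stop the record just before this bound would fail. Then append $K$ artificial observations $A\mathbf x+\mathbf w$, with regressors $\mathbf x$ chosen to bring the Gram matrix to exactly $8nI$. Let $T$ be $(8n)^{-1/2}$ times the sum of the products $(\text{response})(\text{regressor})^T$. The likelihood ratio against $A=0$ is
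\[
\exp\big(\sqrt{8n}\,\mathrm{tr}(A^TT)-4n\|A\|_F^2\big),
\]
so $T$ is sufficient. By Lemma~\ref{l:pad} it has the stated law. The conditional law of the record given $T$ is the required randomization.
\end{proof}

It therefore suffices to prove lower bounds for procedures that observe $T$. Suppose a link has weight $\pm g$ with a uniform random sign, and put $\mu=g\sqrt{8n}\le1$. Its entry of $T$ has density $q_1$, the equal mixture of $\mathcal N(\pm\mu,1)$. An absent link gives the standard normal density $q_0$. A direct computation gives
\begin{equation}\label{eq:eta}
\eta:=\int\frac{(q_1-q_0)^2}{q_0}=\cosh(\mu^2)-1\le\mu^4 .
\end{equation}

\begin{proposition}\label{p:pair}
Fix $j\neq i$ and let $n\ge(K/\log K)^{3/2}$. Take any test of level $\alpha$ for $\Phi(j\to i)=0$ in $\mathcal Q_K$. Its power is at most $\alpha+o(1)$ at some model in $\mathcal Q_K$ with
\[
\Phi(j\to i)\ge\frac{(K/\log K)^{3/2}}{300\,n}.
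\]
\end{proposition}
\begin{proof}
\textit{The networks.}
Put $\ell=\lceil\log K\rceil$, $r=\lfloor(K-2)/(\ell+1)\rfloor$ and $g^2=1/(32n\sqrt r)$. Then $\eta\le1/(16r)$ and $gr\le1/4$. Form layers $0,\dots,\ell$ of $r$ nodes each, and leave any spare nodes isolated. Link $j$ to every node of layer $0$, and every node of layer $\ell$ to $i$, with weight $1/(4\sqrt r)$.

Give all nodes of layer $0$ the label $+$. Give all nodes of layer $\ell$ a common label $\theta$, uniform on $\{+,-\}$. Give the nodes of the other layers independent uniform labels. Between consecutive layers, place a forward link of weight $\pm g$, with independent signs, exactly when the two labels agree. The norm of $A$ is the largest norm of a block between consecutive levels, so the model lies in $\mathcal Q_K$.

If $\theta=-$, there is no path from $j$ to $i$. If $\theta=+$, then with probability $1-o(1)$ every layer has at least $r/3$ nodes labelled $+$. Spreading flow evenly over these nodes gives
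\[
\Phi(j\to i)\ge g^2r^2/9=r^{3/2}/(288n),
\]
which exceeds the stated bound for large $K$. By Pinsker's inequality, it remains to show that the mutual information $\mathcal I(\theta;T)$ tends to zero.

\textit{One entry.}
Given the labels, the entries of $T$ are independent. The entry of a pair $e$ in consecutive layers has density $q_{B_e}$, where $B_e\in\{0,1\}$ indicates that the two labels agree. The other entries carry no information.

Let $h(s)$ be the entropy of a bit of mean $s$. Let $f(s)$ be the mutual information between this bit and a draw from the corresponding density $q_0$ or $q_1$. Then
\[
-f''(s)=\int\frac{(q_1-q_0)^2}{sq_1+(1-s)q_0}\le\frac{\eta}{1-s}\le-\eta\,h''(s),
\]
so $\eta h-f$ is concave. Let $O$ denote all the other observations. Given $O$, the variables $\theta\to B_e\to T_e$ form a Markov chain. With $s=P(B_e=1\mid\theta,O)$, the conditional informations about $\theta$ in $T_e$ and in $B_e$ are the Jensen gaps of $f$ and of $h$ at $s$. Concavity of $\eta h-f$ therefore gives
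\[
\mathcal I(\theta;T_e\mid O)\le\eta\,\mathcal I(\theta;B_e\mid O).
\]
The right side is the information in an observation that reveals $B_e$ with probability $\eta$ and is blank otherwise.

\textit{Percolation.}
Following \cite{PW}, replace the entries one at a time by such observations. The total information about $\theta$ never decreases. At the end, call a pair open if its bit is revealed.

Suppose no undirected path of open pairs joins layer $0$ to layer $\ell$. Flip $\theta$ together with all labels joined to layer $\ell$ by open paths. This preserves both the prior and the observations, so $\theta$ is conditionally uniform.

If there is such a path, there is an open self-avoiding walk of $\ell$ steps from layer $0$. Each node has at most $2r$ neighbours, so this has probability at most
\[
r(2r\eta)^\ell\le K\,8^{-\ell}\le1/K .
\]
Thus $\mathcal I(\theta;T)\le(\log2)/K$.
\end{proof}

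\begin{proposition}\label{p:other}
Let $n\ge K^{3/2}$ and let $K$ be large.
\begin{enumerate}
\item[(a)] For any estimators $\tilde\Phi\geq0$ there is a model in $\mathcal Q_K$ under which, with probability at least $1/2$,
\[
\max_{J,I}\big|\tilde\Phi(J\to I)^{1/2}-\Phi(J\to I)^{1/2}\big|\ge cK^{3/4}/\sqrt n .
\]
\item[(b)] Any level $\alpha$ test of $\Psi=0$ has power at most $\alpha+1/10$ at some model in $\mathcal Q_K$ with $\Psi=1/(80n\sqrt K)$.
\item[(c)] Suppose a procedure reports a set of links and, under every model in $\mathcal Q_K$, includes an absent link with probability at most $\alpha$. Then there is a model in $\mathcal Q_K$ with
\[
\Phi(j\to i)\ge c\min\{1,K^2/(n\log K)\}
\]
under which the report contains a true path from $j$ to $i$ with probability at most $3\alpha+o(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $U$ and $V$ be disjoint sets of $r=\lfloor(K-2)/2\rfloor$ nodes, not containing $j$ or $i$.

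(a) Take $\mu^4=1/(100r)$, so that $gr\le1/4$. By the Varshamov--Gilbert bound, there are at least $e^{r/8}$ subsets of $V$ whose pairwise symmetric differences have size at least $r/4$. Choose one of them, $B$, uniformly. Give all links from $U$ to $B$ independent weights $\pm g$, and include no other links.

By \eqref{eq:eta}, $\mathcal I(B;T)\le r^2\eta\le r/100$. Fano's inequality shows that any guess of $B$ is wrong with probability at least $0.9$. For distinct $B,B'$, one of the set differences, say $I=B\setminus B'$, has at least $r/8$ elements. Then $\Phi(U\to I)$ is at least $g^2r^2/8$ under $B$ and zero under $B'$. A uniform error below $gr/\sqrt{32}$ would thus identify $B$. Finally, $gr\ge cK^{3/4}/\sqrt n$.

(b) Take $\mu^4=1/(100K)$, so that $g^2=1/(80n\sqrt K)$ and $gK\le1/4$. Under the alternative give every link an independent weight $\pm g$, so that $\Psi=g^2$. Under the null delete the links into node $1$. The $\chi^2$ divergence between the two laws of $T$ is at most $(1+\eta)^K-1\le e^{1/100}-1$. Their total variation distance is therefore below $0.06$.

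(c) Link $j$ to $U$ and $V$ to $i$ as in Ex.~\ref{ex:diffuse}. Include each link from $U$ to $V$ independently with probability $1/2$, with the positive weight
\[
g=\min\{1/(4r),\ (200\,n\log K)^{-1/2}\}.
\]
With probability $1-o(1)$, at least $3r^2/8$ of these links are present. Consider a cut $S$ containing $j$ but not $i$. If it omits at least $r/8$ nodes of $U$, or contains at least $r/8$ nodes of $V$, its capacity is at least $1/128$. Otherwise at least $r^2/8$ links from $U$ to $V$ cross it. In either case its capacity is at least $g^2r^2/8$, which gives the stated flow.

Here $\mu\le1/(5\sqrt{\log K})$. With probability $1-o(1)$, all entries of $T$ from $U$ to $V$ are at most $3\sqrt{\log K}$. Each likelihood ratio in favour of a link is then at most $e^{3/5}<2$, so each link is absent with posterior probability at least $1/3$. By the assumed error control, the probability of reporting any link from $U$ to $V$ is at most $3\alpha+o(1)$ on average over the prior. Every true path from $j$ to $i$ uses such a link.
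\end{proof}

\end{document}
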